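\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{On the Agreement between the MLE and the Conditional Distribution\\
in the $p_1$ Model with Reciprocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $p_1$ model of \cite{HL} can be fitted to a directed network by maximum
likelihood, or by conditioning on the sufficient statistics, which gives the
uniform distribution on a fiber. \cite{RPF} studied the existence of the
maximum likelihood estimator (MLE) and its extension to the boundary of the
marginal polytope. We determine how far apart the two fits can be in the model
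with constant reciprocation, with no assumption on the degrees. The
\emph{slack} of a network is the distance from its number of mutual dyads to
the nearer end of the range that the marginal polytope allows for its degrees.
For large $n$ and $0\le s\le cn^2$, the largest Kullback--Leibler divergence
between the two fits, over $n$-node networks of slack at least $s$, has the
exact order $n^3/(n+s)+n\log n$. This order is attained by networks whose MLE
exists. We deduce a graph limit theorem for random digraphs with given degrees
and reciprocity, valid whenever the limiting reciprocity is not extreme. We also
construct a fiber of two networks whose extended MLE has entropy of order
$n^2$.\\

\noindent{\bf Keywords}: Algebraic statistics, Conditional inference, Extended
MLE, Graph limit, Holland--Leinhardt $p_1$ model, Maximum entropy.
\end{abstract}

\section{Introduction}

The $p_1$ model of \cite{HL} is the exponential family on directed graphs whose
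sufficient statistics are the out-degrees, the in-degrees and the number of
mutual dyads. Its algebraic study has two parts. \cite{PRF} and \cite{GPS}
studied the \emph{fiber} of an observed network, the set of networks with the
same sufficient statistics, which is the reference set for exact
goodness-of-fit tests. \cite{RPF} studied the MLE, characterized its existence
through the marginal polytope and cone, and described the extended MLE that
replaces it on the boundary.

This paper asks whether the two parts describe the same thing: does a typical
member of the fiber look like a draw from the fitted model? A goodness-of-fit
test is applied to data that need not come from the model, so an answer is
needed for every network. Without reciprocation the answer is always yes
\citep{Bar}. With reciprocation it depends on the \emph{slack} $s$, the distance
from the sufficient statistics to the boundary of the marginal polytope along
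the reciprocity axis.

Our main result consists of Theorems~\ref{thm:count} and~\ref{thm:sharp}. The
first says that the fiber $\F$ of any $n$-node network with $s>0$ satisfies
\[
\Bigl(1-\frac{30n}{s}\Bigr)H(\hat p)-Cn\log n\ \le\ \log|\F|\ \le\ H(\hat p),
\]
where $H(\hat p)$ is the entropy of the extended MLE. The second shows that the
resulting bound on the divergence between the two fits is optimal up to a
constant for all $s\le cn^2$, even among networks whose MLE exists. In
particular, a lower bound $s$ on the slack forces the two fits to agree on
almost all dyads if and only if $s/n\to\infty$.

Section~\ref{sec:model} sets up the problem and recalls earlier work.
Section~\ref{sec:upper} proves the counting theorem and a graph limit theorem.
Section~\ref{sec:lower} constructs the networks on which the two fits disagree.

\section{The $p_1$ model: fibers, entropy, and slack}\label{sec:model}

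Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive
and absolute. Each dyad $e=(i,j)$, $1\le i<j\le n$, has a state
$\omega\in\{0,1\}^2$ recording the arcs $i\to j$ and $j\to i$. The state $(1,1)$
is \emph{mutual} and $(0,0)$ is \emph{null}. Let $D_n$ be the set of arrays
$y=(y_e)$ of probability vectors on the four states, and let $\mathbb P_y$ be
the law with independent dyads and marginals $y$. Networks are the vertices of
$D_n$. A dyad is \emph{fractional} in $y$ if $y_e$ is not a point mass. We write
\[
H(y)=-\sum_{e,\omega}y_e(\omega)\log y_e(\omega),\qquad
\KL(y\|p)=\sum_{e,\omega}y_e(\omega)\log\frac{y_e(\omega)}{p_e(\omega)} .
\]
Note that $0\le H(y)\le n^2$. Also, by uniform continuity of the entropy of one
dyad, $|H(y)-H(y')|/n^2$ is small whenever $\|y-y'\|_1/n^2$ is small, uniformly
in $n$.

Let $d(y)\in\R^{2n}$ be the vector of expected out- and in-degrees, and $m(y)$
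the expected number of mutual dyads. Then
$(d(y),m(y))=\sum_{e,\omega}y_e(\omega)a_e(\omega)$ for fixed vectors
$a_e(\omega)\in\{0,1\}^{2n+1}$. The $p_1$ model with constant reciprocation is
\[
p^\theta_e(\omega)\propto\exp\langle\theta,a_e(\omega)\rangle,\qquad
\theta\in\R^{2n+1},
\]
and its marginal polytope is the image of $D_n$ under $y\mapsto(d(y),m(y))$. Put
\[
Q_d(\mu)=\{y\in D_n: d(y)=d,\ m(y)=\mu\},\qquad
H_d(\mu)=\max_{y\in Q_d(\mu)}H(y).
\]
The real numbers $\mu$ with $Q_d(\mu)\ne\emptyset$ form an interval $J_d$, on
which $H_d$ is concave and nonnegative.

Let $x$ be a network with statistics $(d,m)$. Its MLE exists exactly when
$(d,m)$ is in the relative interior of the marginal polytope, that is, when
$Q_d(m)$ has a point with all coordinates positive \citep{RPF}. In every case
the extended MLE $\hat p$ is the maximizer of $H$ on $Q_d(m)$, and the
Pythagorean identity of \cite{Csi} reads
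\begin{equation}\label{eq:pyth}
\KL(y\|\hat p)=H(\hat p)-H(y)\qquad\text{for all }y\in Q_d(m).
\end{equation}

The fiber $\F(x)$ is the set of networks in $Q_d(m)$. Under every $p^\theta$,
the conditional law given $(d,m)$ is the uniform law $\mathbb U$ on $\F(x)$. Its
mean $\bar p\in Q_d(m)$ is the conditional estimate of the dyad probabilities.
By \eqref{eq:pyth}, each member of the fiber has probability $e^{-H(\hat p)}$
under $\mathbb P_{\hat p}$. The Kullback--Leibler divergence of $\mathbb U$ from
$\mathbb P_{\hat p}$ is therefore
\begin{equation}\label{eq:gap}
\Gamma(x)=H(\hat p)-\log|\F(x)|=-\log\mathbb P_{\hat p}(\F(x))\ \ge 0 .
\end{equation}
The \emph{slack} $s(x)$ is the distance from $m$ to the nearer endpoint of
$J_d$. It can be computed by two linear programs. It may be large even when the
MLE does not exist.

\subsection{Earlier results}

Identity \eqref{eq:gap} underlies the maximum entropy method of \cite{BH10}, and
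$\Gamma$ is the usual measure of nonequivalence of ensembles \citep{SMHG}. When
only the degrees are fixed, \cite{Bar} showed that the corresponding divergence
is $O(n\log n)$ for every network. For undirected graphs, \cite{CDS} found the
graph limit of a fiber and \cite{BH13} found its size, under conditions that
keep the fitted parameters bounded. \cite{YZ} treated reciprocity together with
edge density, without degree constraints.

Fixing both the degrees and the number of mutual dyads is harder. \cite{JZT}
showed, by a reduction from three-color tomography, that it is NP-hard to decide
whether such statistics are realized by any network. Recent asymptotic results
for $p_1$ \citep{FTY,YLZ} concern parameter estimation for data drawn from the
model, under growth conditions on the parameters. They do not describe
individual fibers.

\section{Fibers and Maximum Likelihood in $p_1$ Models}\label{sec:upper}

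\subsection{Rounding and local moves}

\begin{lemma}\label{lem:round}
Let $d$ be an integer vector and let $y\in Q_d(\mu)$ have $k$ fractional dyads.
Then some network $z$ with $d(z)=d$ agrees with $y$ on all other dyads, and
$|m(z)-\mu|\le k$. A vertex of $Q_d(\mu)$ has at most $2n+1$ fractional dyads.
\end{lemma}

\begin{proof}
The arc probabilities of $y$ form a matrix with integer row and column sums. By
the integrality of network flows, its non-integer entries can be rounded to $0$
or $1$ without changing these sums. This gives $z$. If $k>2n+1$, the smallest
face of $D_n$ containing $y$ has dimension larger than the number of equations
defining $Q_d(\mu)$, so $y$ is not a vertex.
\end{proof}

Give each node $i$ an \emph{out-line} $i^+$ and an \emph{in-line} $i^-$. The
\emph{residual digraph} of a network has the $2n$ lines as vertices. For each
position $(i,j)$, $i\ne j$, it has the edge $i^+\to j^-$ if the arc $i\to j$ is
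absent, and the edge $j^-\to i^+$ if it is present. To \emph{flip} an edge is to
add or delete that arc. Flipping a directed cycle preserves the degrees. Two
networks with the same degrees differ by flipping edge-disjoint simple directed
cycles, each of length at most $2n$.

Let $V$ be a set of nodes. Call $(i,j)$ \emph{allowed} if $i\neq j$ and $i,j$
are not both in $V$. A \emph{$V$-move} flips a simple directed cycle that uses
only allowed positions and has no chord at an allowed position. For
$V=\emptyset$ these are the switches and triangle reversals of \cite{RJB}.

\begin{lemma}\label{lem:moves}
A $V$-move changes at most six arcs and changes the number of mutual dyads by at
most two. An $\emptyset$-move involves at most four nodes. Two networks that
have the same degrees, agree within $V$, and differ in $k$ arcs are joined by at
most $k$ $V$-moves.
\end{lemma}

\begin{proof}
Let the cycle of a move have length $2\ell$. One of its lines belongs to a node
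outside $V$, and only the diagonal position on that line is not allowed. Hence
$\ell\le3$. If $\ell=2$, two arcs are added and two are deleted, so $m$ changes
by at most two.

If $\ell=3$, the three pairs of opposite lines are positions that are not
allowed. No two of them lie in $V\times V$, since otherwise an edge of the cycle
would too. So two of them are diagonal, say $(u,u)$ and $(v,v)$, and all three
are diagonal if $V=\emptyset$. The positions $(u,v)$ and $(v,u)$ are opposite
edges of the hexagon, so one arc is added there and the other deleted. This dyad
is mutual neither before nor after the move. Two additions and two deletions
remain.

For the last claim, we show that a cycle of length $2\ell$ on allowed positions
can be flipped in at most $\ell-1$ moves. An allowed chord divides it into two
cycles with $\ell_1+\ell_2=\ell+1$. One of them is directed. After it is flipped
the other is directed, and flipping that one restores the chord. Induction on
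$\ell$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:hit}
Let $x$ have statistics $(d,m)$. Let $z_0,\dots,z_k$ be networks with degrees
$d$, such that consecutive ones differ in at most $6n$ arcs, $m(z_0)\le m-27n$
and $m(z_k)\ge m+27n$. Then some member of $\F(x)$ differs from some $z_i$ in
$O(n)$ arcs.
\end{lemma}

\begin{proof}
Suppose first that every $\emptyset$-move between networks with degrees $d$
changes the mutual count by an even number. By Lemma~\ref{lem:moves}, all such
networks have mutual count of the parity of $m$. Join consecutive $z_i$ by
$O(n)$ moves each. The count changes by at most two at each move, so at some
point it equals $m$.

Otherwise some network $z^*$ with degrees $d$ admits an $\emptyset$-move that
raises the count by exactly one. Let $V$ be the set of at most four nodes
involved. The move is available, with the same effect, in every network that
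agrees with $z^*$ within $V$. Decompose the difference between $z_i$ and $z^*$
into cycles, and flip the at most twelve cycles that use a position within $V$.
The resulting network $z_i'$ agrees with $z^*$ within $V$ and differs from $z_i$
in at most $24n$ arcs. Join consecutive $z_i'$ by $O(n)$ $V$-moves each. This
walk starts below $m-1$ and ends above $m$, so it visits a network with count
$m$ or $m-1$. In the second case, apply the move within $V$.
\end{proof}

\subsection{The size of a fiber}

\begin{theorem}\label{thm:count}
Let $x$ be a network on $n\ge2$ nodes with statistics $(d,m)$ and slack $s$. If
$s\ge30n$, then
\begin{equation}\label{eq:local}
\log|\F(x)|\ \ge\ \min\{H_d(m-30n),\,H_d(m+30n)\}-Cn\log n .
\end{equation}
Consequently $\log|\F(x)|\ge(1-30n/s)H(\hat p)-Cn\log n$ whenever $s>0$, and for
every $x$,
\begin{equation}\label{eq:upper}
\Gamma(x)\le C\Bigl(\frac{n^3}{n+s}+n\log n\Bigr).
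\end{equation}
\end{theorem}

The proof produces a random member of the fiber from a random linear program,
and shows that no single member is likely to be produced. Random linear
objectives were used for counting by \cite{BS}, and Gumbel objectives for
sampling by \cite{PY}. The union bound over optimal bases is the device behind
sample compression bounds \citep{FW}.

\begin{proof}
Put $r=2n+1$, and let $H_*$ be the minimum in \eqref{eq:local}. By concavity,
$H_d\ge H_*$ on $I=[m-30n,m+30n]$. Let $\gamma_e(\omega)$ be independent standard
Gumbel variables, and call $\gamma_e(\omega)+\langle\theta,a_e(\omega)\rangle$
the \emph{score} of $\omega$ at $\theta$. For fixed $\theta$, the states of
highest score are independent over the dyads, with laws $p_e^\theta$.

Almost surely there is no $\theta$ at which more than $r$ dyads have two equal
scores. Indeed, ties in $r+1$ dyads give $r+1$ linear equations in $r$ unknowns,
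whose right-hand sides have a joint density. With probability at least $1/2$ we
also have $|\gamma_e(\omega)|\le10\log n$ for all $e,\omega$. Assume both
properties in Steps 1 and 2.

\smallskip\noindent\emph{Step 1: reaching the fiber.}
For $\mu\in I$, maximize $\langle\gamma,y\rangle$ over $Q_d(\mu)$. By linear
programming duality, for each optimal $y$ there is a $\theta$ such that
\begin{equation}\label{eq:dual}
\text{every $y_e$ is supported on states of highest score at $\theta$.}
\end{equation}
Thus an optimal $y$ has at most $r$ fractional dyads.

The optimal value is piecewise linear in $\mu$. Let $\mu_0<\dots<\mu_k$ be its
breakpoints together with the endpoints of $I$, and choose an optimal $y^i$ at
each $\mu_i$. The midpoint of $y^i$ and $y^{i+1}$ is again optimal, so these two
points are integral and equal outside a set of at most $r$ dyads. Round each
$y^i$ to a network $z_i$ by Lemma~\ref{lem:round}. Since $r\le3n$,
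Lemma~\ref{lem:hit} applies. We obtain $w\in\F(x)$ and an optimal
$y\in Q_d(\mu)$, $\mu\in I$, that differ on $O(n)$ dyads.

\smallskip\noindent\emph{Step 2: a short description of the multiplier.}
In \eqref{eq:dual} we may take $\theta$ in the span $L$ of the vectors
$a_e(\omega)-a_e(\omega')$. The solutions in $L$ form a nonempty polyhedron whose
constraint normals span $L$. Take $\theta$ to be a vertex. It is the unique
solution in $L$ of a set $\tau$ of equations, each stating a tie within a dyad.
Let $B$ be the set of dyads with a tie at $\theta$, so that $|B|\le r$. Outside
$B$, the point $y$ is a configuration $\xi$ of states of highest score.

The sum $\sum_{e,\omega}y_e(\omega)\log p^\theta_e(\omega)$ is constant on
$Q_d(\mu)$. Evaluating it at the entropy maximizer and using Gibbs' inequality,
we see that it is at most $-H_d(\mu)\le-H_*$. By \eqref{eq:dual} and the bound on
$\gamma$, each state in the support of $y_e$ has
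$p^\theta_e(\omega)\ge1/(4n^{20})$. Removing the terms with $e\in B$ gives
\begin{equation}\label{eq:small}
\prod_{e\notin B}p_e^\theta(\xi_e)\le\varepsilon:=e^{-H_*}(4n^{20})^r .
\end{equation}

\smallskip\noindent\emph{Step 3: the union bound.}
Now fix $(w,B,\tau,\xi)$ in advance, and condition on $(\gamma_e)_{e\in B}$.
Then $\theta$ is determined by $\tau$, and the other Gumbel variables remain
independent. The conditional probability that $\xi$ has the highest scores
outside $B$ is the left side of \eqref{eq:small}. Hence this event and
\eqref{eq:small} hold together with probability at most $\varepsilon$. For each
$w$ there are $n^{O(n)}$ choices of $(B,\tau,\xi)$, because $|B|\le r$ and $\xi$
differs from $w$ on $O(n)$ dyads. By Steps 1 and 2,
\[
\tfrac12\le|\F(x)|\,n^{O(n)}\,\varepsilon ,
\]
which is \eqref{eq:local}.

Concavity and $H_d(m\pm s)\ge0$ give $H_*\ge(1-30n/s)H_d(m)$. The remaining
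claims follow for $s\ge30n$. For $s<30n$ they follow from $|\F(x)|\ge1$ and
$H(\hat p)\le n^2$.
\end{proof}

\subsection{What a fiber looks like}

\begin{corollary}\label{cor:conc}
For every network $x$ we have $\|\bar p-\hat p\|_1\le n\sqrt{\Gamma(x)}$. If a
statistic $S$ changes by at most one when one dyad changes, then for $u>0$,
\[
\mathbb U\bigl(|S-\mathbb E_{\hat p}S|\ge u\bigr)\le
2\exp\bigl(\Gamma(x)-4u^2/n^2\bigr).
\]
\end{corollary}

\begin{proof}
Subadditivity of entropy gives $\log|\F(x)|\le H(\bar p)$, so
$\KL(\bar p\|\hat p)\le\Gamma(x)$ by \eqref{eq:pyth}. Apply Pinsker's inequality
to each dyad, and then the Cauchy--Schwarz inequality. For the second claim,
combine $\mathbb U\le e^{\Gamma(x)}\mathbb P_{\hat p}$ with the bounded
differences inequality.
\end{proof}

Thus, if $s(x)/n\to\infty$, the conditional and maximum likelihood estimates
differ by $o(1)$ on all but $o(n^2)$ dyads. Moreover, the triad census of a
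uniform member of the fiber is within $o(n^3)$ of its fitted value with
probability tending to one.

We next extend the limit theorem of \cite{CDS} to $p_1$. A \emph{kernel} $W$
assigns measurably to each $(u,v)\in[0,1]^2$ a probability vector on $\{0,1\}^2$,
with $W_{u,v}(a,b)=W_{v,u}(b,a)$. Its degree functions, mutual density and
entropy are
\[
u\mapsto\int\sum_{a,b}(a,b)\,W_{u,v}(a,b)\,dv,\qquad
\iint W_{u,v}(1,1)\,du\,dv,\qquad
\mathcal H(W)=-\iint\sum_\omega W\log W .
\]
A point of $D_n$ is identified with a step kernel that is null on the diagonal
squares. The cut norm is the supremum of $|\iint_{A\times B}W(\omega)|$ over
measurable sets $A,B$ and states $\omega$.

\begin{theorem}\label{thm:limit}
Let $x_n$ be $n$-node networks whose degree functions converge in $L^1$ to
$\varphi$ and whose mutual densities converge to $\nu$. Suppose that there are
kernels with degree functions $\varphi$ and mutual densities both below and above
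$\nu$. Let $W^*$ be the unique kernel of largest entropy with degree functions
$\varphi$ and mutual density $\nu$. Then the extended MLEs converge to $W^*$ in
$L^1$, a uniform member of $\F(x_n)$ converges to $W^*$ in cut norm in
probability, and $2n^{-2}\log|\F(x_n)|\to\mathcal H(W^*)$.
\end{theorem}

No interior condition is placed on $\varphi$.

\begin{proof}
The constraints define a weakly compact convex set, and $\mathcal H$ is strictly
concave and weakly upper semicontinuous. So $W^*$ exists and is unique. Weak
limit points of the extended MLEs $\hat p_n$ satisfy the constraints, whence
$\limsup 2n^{-2}H(\hat p_n)\le\mathcal H(W^*)$.

We claim that every kernel $W$ with degree functions $\varphi$ is an $L^1$ limit
of points of $D_n$ with degrees exactly $d(x_n)$. Averaging $W$ over squares gives
points converging to $W$ whose degree vectors are within $\delta_nn^2$ of
$d(x_n)$ in $\ell^1$, where $\delta_n\to0$. Correcting the arc probabilities is a
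flow problem on the $2n$ lines, with capacities at most one and value at most
$\delta_nn^2$. It is feasible because $x_n$ exists.

Augment along shortest paths, and use the layering argument of \cite{ET}. When
the shortest path has length at least $\ell$, two consecutive breadth-first
layers separating the sources from the sinks have $O(n/\ell)$ lines, so the
remaining value is $O(n^2/\ell^2)$. The total change in arc probabilities is thus
at most
\[
\sum_{\ell\ge1}\min\{\delta_nn^2,\,Cn^2/\ell^2\}=O(\sqrt{\delta_n}\,n^2).
\]
The law of a dyad can be given new arc probabilities at a cost in total variation
no larger than the sum of the two changes. This proves the claim.

Apply the claim to the two kernels in the hypothesis. This shows that
$\liminf s(x_n)/n^2>0$, so $\Gamma(x_n)=o(n^2)$ by \eqref{eq:upper}. Apply it
also to $W^*$, and mix in one of the other two approximations with vanishing
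weight. We obtain $y_n\to W^*$ in $L^1$ with exactly the statistics of $x_n$.
Hence $2n^{-2}H(\hat p_n)\to\mathcal H(W^*)$, and $\KL(y_n\|\hat p_n)=o(n^2)$ by
\eqref{eq:pyth}. So $\hat p_n\to W^*$ in $L^1$, and \eqref{eq:gap} gives the
count. Convergence in cut norm follows from Corollary~\ref{cor:conc} and a union
bound over the four states and the $4^n$ pairs of node sets.
\end{proof}

\section{Networks on Which the Two Fits Disagree}\label{sec:lower}

\cite{RPF} computed that the two directed triangles form a fiber whose MLE
without reciprocation gives every state probability $1/4$. Neither triangle has a
mutual dyad. Yet their degrees are matched by giving each dyad the law
\begin{equation}\label{eq:tri}
y_e(1,1)=y_e(0,0)=\pi,\qquad y_e(1,0)=y_e(0,1)=\tfrac12-\pi,\qquad
0\le\pi\le\tfrac12,
\end{equation}
which has $3\pi$ mutual dyads. So a fitted model can move mutual dyads into a
triangle from elsewhere, while a network cannot. We first build a network in
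which the loss of a few mutual dyads releases a large amount of entropy.

\subsection{An amplifier}

The encoding of three-colorings in the next proof is modeled on the reduction of
\cite{JZT}.

\begin{lemma}\label{lem:amp}
There are $c_0,\delta>0$ such that, whenever $1\le\sigma\le c_0N^2$, some network
$z$ on $N$ nodes, with statistics $(d_0,m_0)$, has the following properties.
\begin{enumerate}
\item[(a)] Some $y\in Q_{d_0}(m_0-\sigma)$ has $H(y)\ge c_0N^2$.
\item[(b)] If $y\in D_N$, $\|d(y)-d_0\|_1\le\delta\sigma$ and
$m(y)\ge m_0-\delta\sigma$, then $H(y)\le c_0N^2/2$.
\item[(c)] If $y\in D_N$, $d(y)=d_0$ and $m(y)\ge m_0$, then $y=z$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: groups and marked blocks.}
Let $q_l=0$ for $l\le0$, $q_1=1$, and $q_l=q_{l-1}+q_{l-5}$ for $l\ge2$. This
sequence is nondecreasing, and $2q_{l-5}\le q_l\le2q_{l-1}$ for $l\ge2$. Put
$n_l=\lceil\sqrt{\sigma q_l}\,\rceil$. For a positive multiple $L$ of six, take
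\emph{left} groups of nodes $U_1,\dots,U_L,U',U''$ and \emph{right} groups
$V_1,\dots,V_{L+5}$, with
\[
|U_l|=2n_l,\qquad |U'|=2n_L,\qquad |U''|=2n_1,\qquad |V_j|=n_{\min(j,L)} .
\]
Their total size is of order $n_L$. Choose $L$ as large as possible so that it is
at most $N$, which can be done if $c_0$ is small. The remaining nodes form one
more right group. Then $\sigma q_L\asymp N^2$.

A \emph{block} is the set of dyads between a left and a right group. We mark the
following blocks, and give them colors in $\mathbb Z/3$:
\[
\begin{array}{c|c}
\text{block}&\text{color}\\ \hline
(U_l,V_j),\quad 1\le l\le L,\ j\in\{l,l+1,l+5\}& j+(-1)^l\\
(U',V_j),\quad L<j\le L+5& j+(-1)^j\\
(U'',V_{L+1})&0\\
(U'',V_1)&1
\end{array}
\]
Every marked block at $V_j$ other than $(U'',V_1)$ has color $j+1$ or $j-1$. To
\emph{swap} mass in such a block is to move it to the other of these two colors.
Two facts will be used.
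\begin{enumerate}
\item[(i)] The three marked blocks at $U_l$ have distinct colors, and swapping
permutes these colors cyclically.
\item[(ii)] At $V_j$, $j\ge2$, the blocks from $U_{j-1}$ and $U_{j-5}$ (when these
groups exist) have color $j-(-1)^j$. The other marked blocks have color
$j+(-1)^j$.
\end{enumerate}

\smallskip\noindent\emph{Step 2: rigidity.}
A \emph{recoloring} moves nonnegative masses, in each marked block, from its
color to the other two. Its \emph{imbalance} $\varepsilon$ is the $\ell^1$ norm
of the change in the color totals of the groups. We claim that its total mass is
$O(q_L\varepsilon)$.

Delete the following masses in turn:
\begin{itemize}
\item those moved to color $j$ at $V_j$, for all $j\ge2$;
\item those moved to color $2$ at $U''$;
\item those remaining in $(U'',V_1)$;
\item those in $(U_1,V_1)$.
\end{itemize}
Each time, the deleted mass is at most the current imbalance. In the first two
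cases this is because no marked block at the group has that color. In the last
two it is because the block is the only one still carrying mass at $U''$,
respectively at $V_1$. So the deleted mass and the new imbalance are
$O(\varepsilon)$, and only swaps remain.

By (i), the three masses at $U_l$ differ by at most the imbalance there. Let $t_l$
be the mass in $(U_l,V_l)$, so that $t_1=0$, and put $t_l=0$ for $l\le0$. By (ii),
\[
t_j\le t_{j-1}+t_{j-5}+\varepsilon_j\quad(2\le j\le L),\qquad
\varepsilon_j\ge0,\quad\sum_j\varepsilon_j=O(\varepsilon).
\]
Induction gives $t_j\le q_j\sum_{i\le j}\varepsilon_i$. Since
$\sum_{j\le L}q_j=O(q_L)$, the total mass at $U_1,\dots,U_L$ is
$O(q_L\varepsilon)$. By (ii), the same holds at $U'$. The claim follows.

\smallskip\noindent\emph{Step 3: the network.}
Give each group $U$ a vector $\phi_U\in\R^3$, and call
$\phi_U(\kappa)+\phi_V(\kappa)$ the \emph{value} of color $\kappa$ in the block
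$(U,V)$. By Step 2 and the minimax theorem, there is a $\phi$ with entries
$O(q_L)$ under which every recoloring of unit mass loses value at least one. That
is, the color of each marked block exceeds the other two in value by at least
one.

Add independent uniform variables on $[0,1/4]$ to the entries of $\phi$. The
marked colors still have the largest values. For a dyad $e$ in any block, let
$\beta_e$ be the difference between the two largest values. Then
$\mathbb P(\beta_e\le\eta)=O(\eta)$, so $\mathbb E\beta_e^{-1/2}=O(1)$. Fix an
outcome with $\sum_e\beta_e^{-1/2}=O(N^2)$. Then all $\beta_e>0$, and
\begin{equation}\label{eq:beta}
\#\{e:\beta_e\le\eta\}=O(\sqrt\eta\,N^2)\qquad\text{for all }\eta>0 .
\end{equation}

Give every block its color of largest value. In the network $z$, two left nodes
form a mutual dyad and two right nodes a null dyad. Between the sides, color $0$
is null, color $1$ is mutual, and color $2$ is a single arc from left to right.

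\smallskip\noindent\emph{Step 4: proof of (b) and (c).}
Call \emph{illegal} a non-mutual state between left nodes, a non-null state
between right nodes, and a single arc from right to left. Checking each kind of
dyad shows that, for $y\in D_N$,
\[
m(y)-(\text{total out-degree of the right nodes})
=\binom{\#\text{left nodes}}{2}-(\text{mass of illegal states}).
\]
Suppose that $\|d(y)-d_0\|_1\le\varepsilon$ and $m(y)\ge m_0-\varepsilon$. Then
the illegal mass is at most $2\varepsilon$. Move it to the states of $z$,
obtaining $y'$.

In the absence of illegal states, the degrees of a node determine its color
totals. The total of color $2$ is the difference between its two degrees. The
total of color $1$ is read from the in-degree of a left node or the out-degree of
a right node. So the color totals of $y'$ and $z$ differ by $O(\varepsilon)$ in
$\ell^1$. Comparing total values, we get
\[
\sum_e\beta_e\,\|y'_e-z_e\|_1=O(q_L\varepsilon).
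\]
For $\varepsilon=0$ this proves (c). For $\varepsilon=\delta\sigma$ the right side
is $O(\delta N^2)$, and \eqref{eq:beta} with $\eta=\delta^{2/3}$ gives
$\|y-z\|_1=O(\delta^{1/3}N^2)$. Since $H(z)=0$, this proves (b) once $\delta$ is
small in terms of $c_0$.

\smallskip\noindent\emph{Step 5: proof of (a).}
Starting from $z$, swap the following masses, each spread evenly over its block:
\begin{itemize}
\item $\sigma q_l$ in each marked block at $U_l$;
\item $\sigma$ in $(U'',V_{L+1})$, and $\sigma(q_L+q_{L-4}-1)$ in $(U',V_{L+1})$;
\item $\sigma q_{j-5}$ in $(U',V_j)$, for $L+2\le j\le L+5$.
\end{itemize}
No mass exceeds the size of its block. By (i), (ii) and the recurrence, the color
totals of every $U_l$ and of every $V_j$, $j\ge2$, are unchanged. Each of $U''$
and $V_1$ trades mass $\sigma$ of color $0$ for color $2$. The changes on the two
sides have the same sum, so the totals of $U'$ are unchanged too.

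The only change in the statistics is therefore that $U''$ sends, and $V_1$
receives, $\sigma$ more arcs, evenly spread. Cancel it by moving mass $\sigma$,
evenly over $(U'',V_1)$, from the mutual state to the single arc from right to
left. The result lies in $Q_{d_0}(m_0-\sigma)$. Each of the $2n_L^2$ dyads of
$(U_L,V_L)$ is swapped with probability between $1/8$ and $1/2$, so the entropy
is at least $c_0N^2$ for small $c_0$.
\end{proof}

\subsection{A fiber of two networks}

\begin{theorem}\label{thm:two}
For all large $n$ there is an $n$-node network $x$ with $|\F(x)|=2$ whose extended
MLE has entropy at least $cn^2$, and lies at $\ell^1$ distance at least $cn^2$
from every network. Deleting one arc of $x$ gives a network that is its own
extended MLE.
\end{theorem}

\begin{proof}
Take $z$ from Lemma~\ref{lem:amp}, with $N=n-3$ and $\sigma=1$. Add a directed
triangle, with all arcs from the triangle to $z$ and none back. The total
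out-degree of the triangle exceeds its total in-degree by $3N$, which forces these
arcs in every point of $D_n$ with the same degrees.

A member of the fiber thus contains a directed triangle on the three new nodes,
and equals $z$ on the others by (c). So $|\F(x)|=2$. On the other hand,
\eqref{eq:tri} with $\pi=1/3$ and the point in (a) combine to a point with the
statistics of $x$. Hence $H(\hat p)\ge c_0N^2$. The distance bound follows because
networks have entropy zero.

Delete an arc of the triangle. The degrees of the remaining path determine its arc
probabilities. By (c), the new network is the only point of $D_n$ with its
statistics.
\end{proof}

\subsection{The exact order of the divergence}

The MLE does not exist in Theorem~\ref{thm:two}. We now show that this is not the
cause of the disagreement, and that \eqref{eq:upper} cannot be improved.

\begin{theorem}\label{thm:sharp}
There is $c>0$ such that, for all large $n$ and all $0\le s\le cn^2$,
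\[
\max_{x:\ s(x)\ge s}\Gamma(x)\ \asymp\ \frac{n^3}{n+s}+n\log n ,
\]
where $x$ ranges over $n$-node networks. Moreover, for $0\le s_n\le cn^2$,
\[
\max_{x:\ s(x)\ge s_n}\|\bar p-\hat p\|_1=o(n^2)
\quad\text{if and only if}\quad s_n/n\to\infty .
\]
Both statements remain true if $x$ is restricted to networks whose MLE exists.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:count} and Corollary~\ref{cor:conc}. For the
lower bounds we may assume that $s\ge n$. Put $k=2\lfloor n/40\rfloor$,
$N=n-9k-6$ and $\sigma=Ks$, where $K$ is a large constant. For small $c$,
Lemma~\ref{lem:amp} applies.

\smallskip\noindent\emph{Step 1: a layered network.}
We use the following nodes:
\begin{itemize}
\item a set $Z$ of $N$ nodes, carrying the network $z$ of Lemma~\ref{lem:amp};
\item a set $B$ of $k$ senders and $k$ receivers, carrying a $k/2$-regular
bipartite graph directed from senders to receivers;
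\item directed triangles $T_0,\dots,T_{k+1}$;
\item single nodes $a_i,b_i,f_i,g_i$ for $1\le i\le k$.
\end{itemize}
Arrange the lines in ordered layers, where the name of a set of nodes stands for
all its lines:
\[
T_0,\ \{a_i^+\}_i,\ \{b_i^-\}_i,\ \{f_i^+\}_i,\
\underbrace{T_1,\,a_1^-,\,b_1^+,\,f_1^-,\,g_1^+}_{\text{period }1},\ \dots,\
\underbrace{T_k,\,a_k^-,\,b_k^+,\,f_k^-,\,g_k^+}_{\text{period }k},\
\{g_i^-\}_i,\ Z,\ B,\ T_{k+1}.
\]
Complete the network $x^\circ$ so that every residual edge between different
layers points forward. That is, if $p^+$ and $q^-$ are in different layers, the
arc $p\to q$ is present exactly when $q^-$ comes first. Fix $u\in T_0$ and
$v\in T_{k+1}$, and let $d$ be the degree vector of $x^\circ$ with the arc
$u\to v$ added.

Let $w$ be any network with degrees $d$. The edges flipped in passing from
$x^\circ$ to $w$ form a unit flow from $u^+$ to $v^-$, so exactly one of them
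crosses each cut between consecutive layers. The flipped edges between layers thus
form a \emph{route}, which visits an increasing sequence of layers, entering and
leaving each intermediate one at a single line. The degrees within $Z$, within $B$
and within each triangle are determined by these lines, and change by at most two
in $\ell^1$. In particular, all but at most two arcs within $B$ go from senders to
receivers. Let $\chi(w)$ be $m_0$ minus the number of mutual dyads of $w$ within
$Z$.

\smallskip\noindent\emph{Step 2: a network gains at most two per period.}
We claim that
\begin{equation}\label{eq:ip}
m(w)\le m(x^\circ)+2k-\chi(w)+O(1).
\end{equation}
Only $O(1)$ edges of the route have an end outside the periods. The other edges
lie in distinct dyads, so their effects on the mutual count add, up to $O(1)$. An
edge between $p^+$ and $q^-$ affects the count only if $q\to p$ is present, that
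is, if $p^-$ precedes $q^+$. It then gains $1$ if it leaves $p^+$, and $-1$ if it
leaves $q^-$. Within the periods this gives the following gains:
\[
\begin{array}{c|c}
\text{edge}&\text{gain}\\ \hline
\text{any edge at }a_i^-\text{ or }g_i^+&0\\
b_i^+\to f_i^-&1\\
\text{an in-line of }T_i\to b_i^+&-1\\
\text{an in-line of }T_i\to\text{an out-line of }T_{i+1}&0
\end{array}
\]
Charge to period $i$ the mutual dyads in $T_i$ and the gains of the edges leaving
its lines. Positive gains can only come from edges leaving $b_i^+$ or an out-line
of $T_i$. There are three cases.
\begin{itemize}
\item The route avoids $T_i$. Then $T_i$ is a directed triangle, and the charge is
at most $1$.
\item It leaves $T_i$ from an out-line. Then $T_i$ has at most three arcs, hence
at most one mutual dyad. The route either goes to $a_i^-$, with gain $0$, or skips
$b_i^+$. The charge is at most $2$.
\item It leaves $T_i$ from an in-line. Then $T_i$ has at most four arcs, hence at
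most two mutual dyads. The route either goes to $b_i^+$, with gain $-1$, or skips
$b_i^+$. The charge is at most $2$.
\end{itemize}
This proves \eqref{eq:ip}.

\smallskip\noindent\emph{Step 3: the observed network.}
By (a) and convexity, $Q_{d_0}(m_0-5s)$ is nonempty. Rounding a vertex by
Lemma~\ref{lem:round} gives a network $z'$ on $Z$ with degrees $d_0$ and $m_0-s'$
mutual dyads, where $2s\le s'\le8s$. Choose $t_i\in T_i$. Let $x$ have the route
\[
u^+\to b_1^-\to t_1^+,\qquad t_i^-\to t_{i+1}^+\ \ (1\le i<k),\qquad
t_k^-\to g_k^+\to v^- .
\]
Within $T_i$, $1\le i\le k$, let $x$ consist of the two mutual dyads at $t_i$.
Within $Z$ let it equal $z'$, and within the other layers let it equal $x^\circ$.
Then $d(x)=d$ and
\begin{equation}\label{eq:mx}
m(x)=m(x^\circ)+2k-s'+O(1).
\end{equation}
Replacing $z'$ by $z$, or by the point in (a), shows that $s(x)\ge s$.

The MLE of $x$ exists. Indeed, adding the arc $u\to v$ to $x^\circ$ makes the
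residual digraph strongly connected: the lines of $T_0$ form a directed hexagon,
as do those of $T_{k+1}$; every other line has an edge from $T_0$ and an edge to
$T_{k+1}$; and there is an edge $v^-\to u^+$. So every position lies on a directed
cycle, and the average of all networks with degrees $d$ has all its arc
probabilities in $(0,1)$. Making the arcs independent gives a positive point of
$D_n$ with degrees $d$. Since $s(x)>0$, mixing it with a point of
$Q_d(m(x)\pm s)$ gives a positive point of $Q_d(m(x))$.

\smallskip\noindent\emph{Step 4: the fiber is small.}
By \eqref{eq:ip} and \eqref{eq:mx}, every $w\in\F(x)$ has $\chi(w)\le s'+O(1)$.
Also $\chi(w)\ge-O(n)$, since the mutual count outside $Z$ varies by $O(n)$. For
large $K$, the average $\bar\chi$ over the fiber satisfies
\[
-\sigma\le\bar\chi\le s'+O(1)\le\delta\sigma .
\]
Let $H_Z$ be the entropy of the restriction of $\bar p$ to $Z$. By (b),
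$H_Z\le c_0N^2/2$.

There are $e^{O(n)}$ choices for the route and the triangles. Given the route and
the at most two exceptional arcs in $B$, each sender has a prescribed number of
receivers, and so at most $\binom k{k/2}\le2^k/\sqrt k$ choices. Subadditivity of
entropy now gives
\begin{equation}\label{eq:few}
\log|\F(x)|\le H_Z+k^2\log2-\tfrac12k\log k+O(n).
\end{equation}
Outside $Z$ and the $k^2$ sender-to-receiver positions, each $w$ differs from
$x^\circ$ in $O(n)$ arcs. By concavity of entropy we therefore also have
\begin{equation}\label{eq:pbar}
H(\bar p)\le H_Z+k^2\log2+O(n\log n).
\end{equation}

\smallskip\noindent\emph{Step 5: a fitted model gains more than two per period.}
For $w\in\F(x)$, define $y^w\in D_n$ as follows. Use the route
\[
u^+\to a_1^-\to b_1^+\to f_1^-\to g_1^+\to a_2^-\to\cdots\to g_k^+ ,
\]
which gains one per period and avoids $T_1,\dots,T_k$. If the route of $w$ avoids
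$Z$, go directly to $v^-$. Otherwise enter and leave $Z$ at the same lines as $w$
does, and then go to $v^-$. Where out-lines and in-lines would fail to alternate,
pass through $g_1^-$ before $Z$, or through a single out-line of $B$ after it.
Within $Z$ keep $w$. Within $T_1,\dots,T_k$ use \eqref{eq:tri}. Within $B$ give
each sender-to-receiver arc probability $1/2$. Then $d(y^w)=d$ and
\[
m(y^w)=m(x^\circ)+k+3k\pi-\chi(w)+O(1),
\]
where the last term does not depend on $\pi$. Define $y^*$ in the same way, with a
route avoiding $Z$ and with the point from (a) within $Z$. The same formula holds
for $y^*$, with $\sigma$ in place of $\chi(w)$.

Choose $\lambda$ so that $(1-\lambda)\bar\chi+\lambda\sigma=s'+k/4$. By Step 4,
$k/(10\sigma)\le\lambda\le1$. The point
\[
y=\frac{1-\lambda}{|\F(x)|}\sum_{w\in\F(x)}y^w+\lambda y^*
\]
has degrees $d$. By \eqref{eq:mx}, it has $m(y)=m(x)$ for some
$\pi=5/12+O(1/k)$, which is admissible in \eqref{eq:tri}. Counting only the
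entropy within $Z$ and $B$, and using concavity, we obtain
\begin{equation}\label{eq:many}
H(\hat p)\ \ge\ H(y)\ \ge\ (1-\lambda)H_Z+\lambda c_0N^2+k^2\log2\
\ge\ H_Z+k^2\log2+\frac{c_0kN^2}{20Ks}.
\end{equation}
Subtracting \eqref{eq:few} shows that $\Gamma(x)$ is at least a constant multiple
of $n^3/s+n\log n$. If $s/n$ stays bounded along a subsequence, then
\eqref{eq:many} and \eqref{eq:pbar} keep $(H(\hat p)-H(\bar p))/n^2$ bounded away
from zero along it. The same then holds for $\|\hat p-\bar p\|_1/n^2$.
\end{proof}

We close with the statistical scope of these results. Networks with a large
divergence are rare under the model itself. There are at most $n^{2n+2}$ fibers,
and the fiber of $x$ has probability at most $e^{-\Gamma(x)}$ under any
$p^\theta$, so $\Gamma=O(n\log n)$ with high probability. The theorems are needed
for data whose fit is in question. For such data, existence of the MLE does not
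justify using the fitted model as a description of the fiber, while a slack much
larger than $n$ does. The agreement concerns dyad and subgraph densities, and we
make no claim about the approximation of exact $p$-values. We have also not
treated edge-dependent reciprocation, where the single count $m$ is replaced by
$n$ counts.

\end{document}
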